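\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{property}[theorem]{Property}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\poly}{poly}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde O}

\title{MIS and Matching in $O(\log\log n)$ Randomized CRCW PRAM Time\\ on Planar Graphs and Beyond}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give randomized CRCW PRAM algorithms that compute a maximal independent set and a maximal matching in $O(\log\log n)$ time and linear expected work on planar graphs, and more generally on all graphs of polylogarithmic arboricity. For arboricity $\alpha$ the time is $O(\log\alpha+\log\log n)$. We also color any graph with $\alpha\polylog n$ colors in $O(\log\log n)$ time, using a near-linear number of processors.

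For maximal independent set and matching on these graphs, the $O(\log\log n)$ bound was known in the Massively Parallel Computation model [Ghaffari, Grunau, and Jin, DISC'20], where a machine may perform an arbitrary computation on $n^{\delta}$ words in one round. Our processors perform one word operation per step. On planar graphs, our algorithms are exponentially faster than all PRAM and distributed algorithms known to us. The main idea is to replace the iterated peeling of low-degree vertices by a single approximate count of walks.
\end{abstract}

\section{Introduction and Related Work}

This paper studies the parallel time needed for maximal independent set (MIS), maximal matching and coloring in uniformly sparse graphs. The doubly logarithmic algorithms for MIS and matching on such graphs were designed for Massively Parallel Computation (MPC). We show that the same bound holds on a PRAM. We begin with the two models and the earlier work, and then state our results.

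\subsection{The CRCW PRAM and Massively Parallel Computation}

A \emph{CRCW PRAM} consists of synchronous processors and a shared memory, initially zero, with words of $O(\log n)$ bits. In one step a processor reads a word, writes a word, performs a standard word operation, or draws a random word. If several processors write to one cell, an arbitrary one succeeds. The \emph{work} is the total number of operations. The input graph has vertex set $[n]=\{1,\dots,n\}$ and is given as an array of $m$ edges.

In \emph{scalable MPC}, each machine holds $n^{\delta}$ words for a constant $\delta\in(0,1)$. In one round it computes any function of its memory and exchanges up to $n^{\delta}$ words. A PRAM step can be simulated in $O(1)$ MPC rounds~\cite{GSZ11}. The converse fails badly. MPC sorts in $O(1)$ rounds, whereas a CRCW PRAM with polynomially many processors needs $\Omega(\log n/\log\log n)$ time even for parity~\cite{BH89}. Beating the PRAM is the usual motivation for an MPC algorithm, so it is natural to ask which of the known speedups need the stronger model.

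\subsection{State-of-the-Art}

On general graphs, MIS and maximal matching have classical randomized $O(\log n)$ time algorithms \cite{Lub86,ABI86,II86}. Goldberg, Plotkin, and Shannon~\cite{GPS88} studied sparse graphs on the PRAM. They obtained $O(\log^* n)$ time for constant degree and roughly logarithmic time for planar graphs; see also~\cite{HCD89}. Later progress came from the distributed LOCAL model and is phrased in terms of the \emph{arboricity} $\alpha$, the least number of forests that cover the edges. Planar graphs, and all graphs excluding a fixed minor, have constant arboricity. Barenboim and Elkin~\cite{BE10} reached $O(\log n/\log\log n)$ rounds for constant $\alpha$. Barenboim et al.~\cite{BEPS16} and Ghaffari~\cite{Gha16} reached $O(\log\alpha+\sqrt{\log n})$ rounds. We know of no PRAM algorithm for planar graphs that improves on porting a distributed algorithm. A round-by-round port cannot do much better, since maximal matching needs $\Omega(\sqrt{\log n/\log\log n})$ LOCAL rounds even on trees~\cite{KMW16}.

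The MPC bounds are exponentially smaller. After work of Brandt et al.~\cite{BFU19} on trees, Behnezhad et al.~\cite{BBD19} solved both problems in $O(\log^2\log n)$ rounds for polylogarithmic arboricity. Ghaffari, Grunau, and Jin~\cite{GGJ20}, whose paper is our starting point, improved this to $O(\log\log n)$. Their algorithm lowers the maximum degree to $\poly(\alpha,\log n)$ in $O(\log\log n)$ rounds and then calls the algorithm of Ghaffari and Uitto~\cite{GU19}. The degree reduction was later made deterministic~\cite{FGG23}. For matching, $\Omega(\log\log n)$ rounds are conditionally necessary for component-stable algorithms~\cite{GKU19}. As for coloring, forests can be colored in $O(\log\log n)$ MPC rounds with four colors~\cite{GGJ20}, and even with three~\cite{GLMPU23}. General graphs can be colored with $O(\alpha\log\log n)$ colors in $\poly(\log\log n)$ rounds~\cite{GG26}; see~\cite{MPS26} for tradeoffs.

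The closest precedent for our work is due to Liu, Tarjan, and Zhong~\cite{LTZ20}, who brought the MPC bound for low-diameter connectivity to the CRCW PRAM. This suggests a shortcut for forests, because the $4$-coloring algorithm of~\cite{GGJ20} roots a tree by calls to a connectivity subroutine. That argument depends on the uniqueness of paths, and it gives nothing for arboricity two. The MPC algorithms that go beyond forests collect large neighborhoods and then simulate many distributed rounds inside one machine at no cost. A PRAM has no such step.

\subsection{Our Contribution}

Our main result is that MIS and matching on sparse graphs need neither large machines nor free local computation.

\begin{theorem}\label{thm:main}
There is a randomized CRCW PRAM algorithm that, with high probability, computes a maximal independent set and a maximal matching of a graph of arboricity $\alpha$ in $O(\log\alpha+\log\log n)$ time. Its expected work is $O(m+n)$.
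\end{theorem}

For polylogarithmic arboricity the time is $O(\log\log n)$. The core of the proof is a PRAM algorithm that lowers the maximum degree to $\poly(\alpha,\log n)$ in $O(\log\log n)$ time (Theorem~\ref{thm:reduction}). Simulating it in MPC and then calling~\cite{GU19} recovers the MIS and matching theorem of~\cite{GGJ20} for every $\alpha$. On a PRAM, the term $\log\alpha$ is necessary up to a factor of $O(\log\log n)$ (Remark~\ref{rem:alpha}).

Our second result concerns coloring. Its running time does not depend on the arboricity.

\begin{theorem}\label{thm:color}
There is a randomized CRCW PRAM algorithm with $\tO(m+n)$ processors that, with high probability, properly colors a graph of arboricity $\alpha$ with $\alpha\polylog n$ colors in $O(\log\log n)$ time.
\end{theorem}

In the LOCAL model, this task needs $\Omega(\log n/\log\log n)$ rounds already on trees~\cite{Lin92}. Neither of our algorithms needs to know $\alpha$. We have not optimized any constants.

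\subsection{Preliminaries and Notations}

Logarithms are binary, $n$ is sufficiently large, and $\tO$ hides $\polylog n$ factors. \emph{With high probability} (w.h.p.) means with probability $1-n^{-c}$ for any desired constant $c$. We write $|F|$ for the number of vertices of a graph $F$, and $N(\cdot)$ and $N[\cdot]$ for open and closed neighborhoods. A \emph{walk} may repeat vertices and edges, and its length is its number of steps. To \emph{remove} an independent set $I$ is to delete $N[I]$. To remove a matching is to delete the matched vertices. We use the arboricity only through the fact that the edges have an orientation of outdegree at most $\alpha$. The algorithms do not know this orientation.

We describe the algorithms for a given upper bound $\alpha$. If none is given, we try all powers of two in parallel, with the same cap on the processors of each attempt. Outputs can be verified in $O(1)$ time. For Theorem~\ref{thm:main} we return the first valid output, and for Theorem~\ref{thm:color} the valid output of the smallest guess.

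A \emph{list} is an array whose cells are empty or hold a record of $O(\log n)$ words. The following primitives are standard (see, e.g.,~\cite{BH95}). We include a proof, which is short because we allow polylogarithmic slack.

\begin{lemma}\label{lem:prim}
Consider a list of length $\ell\le\poly(n)$ whose records have keys in $[\ell]$. For some $\kappa=O(\log n)$, each of the following takes $O(1)$ time w.h.p.
\begin{enumerate}
\item[(a)] \emph{Counting}, with $\tO(\ell)$ processors. For every key that occurs $c$ times, compute $\hat c$ with $c\le\hat c\le\kappa c$.
\item[(b)] \emph{Allocation}, with $\tO(\ell+Q)$ processors. Give every record the number of processors and cells that it requests, where $Q\le\poly(n)$ is the total request.
\item[(c)] \emph{Grouping}, with $\tO(\ell)$ processors. Move the records to a new list in which the $c$ records of each key lie in a block of $\tO(c)$ consecutive cells. The length of the new list is at most $\polylog n$ times the number of records.
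\end{enumerate}
\end{lemma}

\begin{proof}
Concurrent writes compute ORs and ANDs in constant time. Comparing all pairs then gives the maximum of $O(\log n)$ numbers.

For (a), let $r$ be a large multiple of $\log n$. Keep $r$ flags for each key and each $0\le j\le\log\ell+2$. Every record with that key sets each of these flags independently with probability $2^{-j}$. Let $j^*$ be the least $j$ with an unset flag. A flag stays unset with probability at most $e^{-r}$ if $2^j\le c/r$, and at least $1/2$ if $2^j\ge2c$. So for $c\ge1$ we have $c/r<2^{j^*}<4c$ w.h.p., and we output $\hat c=r2^{j^*}$. The case $c=0$ is detected by an OR.

We can now \emph{place} the $c$ records of a key in $r$ segments of $2\hat c$ cells each. Every record writes its index to a random cell of every segment, and keeps one cell in which its write succeeded. In each segment it is alone in its cell with probability at least $1/2$, so w.h.p.\ all records are placed.

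For (b), round the requests up to powers of two, use the exponent as the key, and place the records. A cell of key $j$ stands for a block of $2^j$ processors. This gives $O(\log n)$ regions, and we pad each to the size of the largest. For (c), allocate $2r\hat c$ cells to each key and place its records.
\end{proof}

These primitives also \emph{join} two lists in constant time, that is, they list all pairs of records with equal keys. We group the second list and give each record of the first list one processor per cell of the block of its key. We regroup every list that we produce, so the slack does not accumulate.

Our algorithms rely on polynomially many events that hold w.h.p., so w.h.p.\ they all hold. When we bound expected sizes, we regard a run as stopped at the first failure and count all sizes from then on as zero.

\section{MIS and Matching}

This section proves Theorem~\ref{thm:main}. Section~\ref{sec:overview} explains the ideas, and Section~\ref{sec:structure} sets up the degree reduction. Section~\ref{sec:walks} treats one degree class, Section~\ref{sec:detail} combines the classes, and Section~\ref{sec:proc} counts the processors. Section~\ref{sec:finish} solves the remaining low-degree instance, and Section~\ref{sec:work} makes the work linear.

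\subsection{Overview}\label{sec:overview}

\paragraph{Review of the MPC algorithm.}
Suppose that the maximum degree $\Delta$ is much larger than $\alpha$ and $\log n$. A constant-round procedure of Barenboim et al.~\cite{BEPS16} then reduces the number of high-degree vertices by a factor of $\Delta^{\Omega(1)}$. After $t$ repetitions, so few are left that each can afford to store its neighborhood of radius $\Omega(t)$. A machine holding such a neighborhood simulates $\Omega(t)$ further repetitions in one round. Thus $t$ grows geometrically, and the degree drops polynomially within $O(\log\log n)$ rounds~\cite{BBD19}. Ghaffari, Grunau, and Jin~\cite{GGJ20} pipeline the $O(\log\log n)$ degree classes, so that all of them finish in $O(\log\log n)$ rounds.

A PRAM can collect the neighborhoods as well. The obstacle is the simulation. The $t$ repetitions form a computation of depth $t$, in which the outcome of each repetition determines the vertices that have low degree in the next.

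\paragraph{New techniques.}
We obtain the effect of $t$ repetitions without performing them. Let $w_s(v)$ be the number of walks of length $s$ that start at $v$. In a sparse graph, the average of $w_s$ grows only like $\Delta^{s/2}$, up to lower-order factors. Hence, for $\lambda=\Delta^{0.6}$, all but a $\Delta^{-\Omega(t)}$ fraction of the vertices have $w_t(v)\le\lambda^t$. Give each vertex the score $\max_{s<t}w_s(v)/\lambda^s$. The identity $\sum_{u\in N(v)}w_s(u)=w_{s+1}(v)$ shows that a vertex with $w_t(v)\le\lambda^t$ has at most $t\lambda$ neighbors of equal or higher score. This is the kind of order that $t$ rounds of peeling would produce. Given a list of the walks, it takes one approximate count.

Next we sample vertices at a rate well below $1/\lambda$ and take the greedy MIS of the sample in this order. The decision of almost every sampled vertex depends on at most $t/2$ other vertices, and one walk of length $t$ can visit all of them. We try all listed walks with all $0/1$ labelings, and verify each in constant time. For matching, the dependencies are short paths, which are already on the list.

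Finally, we run all degree classes concurrently, following the pipelining idea of~\cite{GGJ20}. We do not have to reproduce a sequential execution, so a class never waits for a higher one. It ignores the few vertices that lie close to a higher class.

\subsection{Definitions and algorithm structure}\label{sec:structure}

Let $D=(\alpha\log n)^C$ for a large absolute constant $C$. For $\Delta\ge D$, the factors of the form $\poly(\alpha,\log n)$ that we absorb below are at most $\Delta^{0.01}$. The exponents leave room for rounding thresholds and probabilities to powers of two, and we ignore this rounding.

\begin{theorem}\label{thm:reduction}
In $O(\log\log n)$ time and with $\tO(m+n)$ processors, one can w.h.p.\ compute an independent set (or a matching) whose removal leaves maximum degree at most $D$.
\end{theorem}

From now on $G$ denotes the current graph, which only shrinks. Let $\Delta_i=D^{(5/4)^i}$, and let $L=O(\log\log n)$ be the least positive integer with $\Delta_L\ge\kappa n$. The \emph{class} of a vertex is the least $i\ge0$ such that its estimated degree (Lemma~\ref{lem:prim}) is at most $\Delta_i$. When we recompute a class, we keep the old value if it is smaller. Thus classes never increase, and a vertex of class $i$ has degree at most $\Delta_i$. Let $n_i$ be the number of vertices of class \emph{at least} $i$. The goal is $n_1=0$.

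Let $h_r(v)$ be the largest class within distance $r$ of $v$. For constant $r$, these values take constant time to compute. For $i\in[L]$, let $F_i$ be the subgraph induced by the vertices with $h_1(v)=h_2(v)=i$. Let $R=\{v:h_1(v)\ge1\}$. This set contains every $F_i$ and only shrinks. Finally, let $W_t$ be the list of all walks of length at most $t$ in $G[R]$.

The procedure $\textsc{Reduce}(t)$ applies Lemma~\ref{lem:reduce} below to all $F_i$ concurrently, with $\Delta=\Delta_i$. It adds the results to the output, removes them from $G$, and recomputes the classes. It has a \emph{slow mode}, which takes $O(t)$ time, and a \emph{fast mode}, which takes $O(1)$ time but needs $W_t$. The procedure $\textsc{Expand}(t,t')$ builds $W_{t'}$ for the new graph from the old list $W_t$.

\begin{algorithm}[H]
\caption{Structure of the degree reduction}\label{alg:main}
\begin{algorithmic}
\State Compute the classes
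\For{$k\gets1,\dots,L$}
  \State $\textsc{Reduce}(10^5)$ in slow mode
\EndFor
\State $t\gets1000$; build $W_t$
\While{$t<\log n$}
  \State $\textsc{Reduce}(t)$ in fast mode
  \State $t'\gets\lfloor1.01t\rfloor$; $\textsc{Expand}(t,t')$; $t\gets t'$
\EndWhile
\end{algorithmic}
\end{algorithm}

\subsection{Degree reduction by counting walks}\label{sec:walks}

Throughout this subsection, $F$ is a subgraph of the input with maximum degree at most $\Delta$, where $\Delta\ge D$, and $t=O(\log n)$ is a positive integer. The first lemma is the combinatorial form of a known bound on the largest eigenvalue of a sparse graph; see Hayes~\cite{Hay06}.

\begin{lemma}\label{lem:few}
The graph $F$ has at most $|F|\,\Delta^{0.51s}$ walks of length $s$.
\end{lemma}

\begin{proof}
Fix an orientation of outdegree at most $\alpha$. Also fix which of the $s$ steps follow the orientation, and say that $f$ of them do. Building the walk from its first vertex gives at most $|F|\alpha^f\Delta^{s-f}$ choices. Building it from its last vertex gives at most $|F|\Delta^f\alpha^{s-f}$. The smaller number is at most their geometric mean $|F|(\alpha\Delta)^{s/2}$. There are $2^s$ patterns, and $2\sqrt\alpha\le\Delta^{0.01}$.
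\end{proof}

The score in the next lemma is a truncated variant of the Katz centrality~\cite{Kat53}. The slow mode is the usual peeling~\cite{BE10}. An order is represented by keys that can be compared in constant time. We never sort.

\begin{lemma}\label{lem:order}
W.h.p., we can declare at most $|F|\Delta^{-0.08t}$ vertices \emph{bad} and the others \emph{good}, and order the good vertices so that each has at most $\Delta^{0.61}$ earlier neighbors. This can be done in either of two modes.
\begin{itemize}
\item The slow mode takes $O(t)$ time and $\tO(m+n)$ processors. It leaves at most $|F|\Delta^{-t/2}$ bad vertices, and it splits the good vertices into $t$ layers, each inducing maximum degree at most $\Delta^{0.6}$.
\item The fast mode is given a list, of length $\ell$, of all walks of length at most $t$ in $F$. It takes $O(1)$ time and $\tO(m+n+\ell)$ processors. It also computes scores $x(v)\ge1$ such that
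\begin{equation}\label{eq:score}
\sum_{u\in N(v)}x(u)\le\Delta^{0.61}x(v)\qquad\text{for every good }v.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
In the slow mode we peel $t$ layers. Each layer consists of the vertices whose estimated degree among the unpeeled vertices is at most $\Delta^{0.6}$. The average degree of every subgraph is at most $2\alpha$, so each step leaves at most a fraction $2\alpha\kappa\Delta^{-0.6}\le\Delta^{-1/2}$ of the vertices. The vertices left at the end are bad. We order the others from the last layer to the first, breaking ties by identifier. The earlier neighbors of $v$ were all present when $v$ was peeled, so there are at most $\Delta^{0.6}$ of them.

In the fast mode let $\lambda=\Delta^{0.6}$, and let $w_s(v)$ be the number of walks of length $s$ in $F$ that start at $v$. One count, with keys $(v,s)$, gives estimates $w_s(v)\le\hat w_s(v)\le\kappa w_s(v)$ for all $s\le t$. Put $\hat w_0(v)=1$ and
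\[
x(v)=\max_{0\le s<t}\hat w_s(v)/\lambda^s .
\]
Call $v$ good if $\hat w_t(v)\le\lambda^t$. A bad vertex has $w_t(v)>\lambda^t/\kappa$. By Lemma~\ref{lem:few}, there are at most $\kappa|F|\Delta^{-0.09t}\le|F|\Delta^{-0.08t}$ such vertices.

If $v$ is good, then $w_s(v)/\lambda^s\le x(v)$ for all $s\le t$, where the case $s=t$ uses $x(v)\ge1$. Therefore
\[
\sum_{u\in N(v)}x(u)\le\kappa\sum_{s=0}^{t-1}\sum_{u\in N(v)}\frac{w_s(u)}{\lambda^s}
=\kappa\lambda\sum_{s=1}^{t}\frac{w_s(v)}{\lambda^s}\le\kappa t\lambda\,x(v)\le\Delta^{0.61}x(v).
\]
Order the good vertices by decreasing score, breaking ties by identifier. Each earlier neighbor of $v$ contributes at least $x(v)$ to the left side of~\eqref{eq:score}, which bounds their number.
\end{proof}

\begin{lemma}\label{lem:reduce}
Let $t\ge1000$. We can compute an independent set (or a matching) of $F$ with the following property. There is a random set $X$ with $\E|X|\le|F|\Delta^{3-t/25}$ such that, w.h.p., every vertex outside $X$ that survives the removal has at most $\Delta^{3/4}$ surviving neighbors in $F$.

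The slow mode takes $O(t)$ time and $\tO(m+n)$ processors. The fast mode is given the walks of length at most $t$ in $F$, and takes $O(1)$ time and $\tO(m+n+|F|\Delta^{2t})$ processors.
\end{lemma}

For both problems we first apply Lemma~\ref{lem:order} and fix its outcome. Let $B$ be the set of bad vertices, and let $p=\Delta^{-0.7}$.

\begin{proof}[Proof for independent sets]
Put each good vertex into a set $S$ independently with probability $p$. Let $I^*$ be the greedy MIS of $F[S]$ in our order.

\emph{The effect of $I^*$.} We use the standard argument for greedy sampling (cf.~\cite{BFS12}). Fix a vertex $v$ and scan the good vertices in order, revealing the coin of each at its turn. Call $u\in N(v)$ a \emph{trial} if no earlier neighbor of $u$ has joined $I^*$. A trial joins $I^*$ with probability $p$, and every good neighbor of $v$ outside $N[I^*]$ is a trial. If $v\notin N[I^*]$, then all trials have failed. So the probability that $v\notin N[I^*]$ and that $v$ has more than $\Delta^{3/4}$ good neighbors outside $N[I^*]$ is at most $(1-p)^{\Delta^{3/4}}\le\exp(-\Delta^{0.05})$. W.h.p.\ this happens for no $v$.

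\emph{Most decisions depend on few vertices.} For $v\in S$, let $A(v)$ consist of $v$ and all vertices reachable from it by repeatedly stepping to an earlier neighbor in $S$. Let $s=\lceil t/2\rceil$ and $U=\{v\in S:|A(v)|>s\}$. If $v\in U$, then $S$ contains a tree with $s$ edges, rooted at $v$, in which every child is an earlier neighbor of its parent. There are at most $4^s\Delta^{0.61s}$ candidates for this tree, and each lies in $S$ with probability at most $p^s$. Hence
\[
\E|U|\le|F|\,(4\Delta^{-0.09})^s\le|F|\Delta^{-t/25}.
\]

\emph{Computing these decisions.} We compute a set $I$ with $I^*\setminus U\subseteq I\subseteq I^*$. In the slow mode, a sampled vertex decides as soon as all its earlier sampled neighbors have decided. Every $v\in S\setminus U$ decides within $s$ steps.

For the fast mode, define a \emph{certificate} to be a walk $v_0,\dots,v_k$ in $F[S]$ with $k\le t$, together with bits $b_0,\dots,b_k$, such that for every $j$:
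\begin{enumerate}
\item[(i)] every earlier neighbor of $v_j$ in $S$ occurs on the walk, and
\item[(ii)] $b_j=1$ if and only if there is no $j'$ such that $b_{j'}=1$ and $v_{j'}$ is an earlier neighbor of $v_j$.
\end{enumerate}
By induction along the vertex order, every certificate has $b_j=1$ exactly when $v_j\in I^*$. If $v\in S\setminus U$, then a depth-first traversal of $A(v)$ is a walk from $v$ of length at most $2(s-1)\le t$. With the correct bits it is a certificate. So we let $I$ consist of the start vertices of all certificates with $b_0=1$.

We test every listed walk with every bit string. There are at most $2|F|\Delta^t\cdot2^{t+1}$ candidates. After grouping the edges by endpoint, conditions (i) and (ii) are constant-depth AND/OR expressions that range over $j$, $j'$ and the block of edges at $v_j$. One test therefore takes $O(1)$ time and $\tO(\Delta)$ processors. The total is $\tO(|F|\Delta^{2t})$.

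\emph{The exceptional set.} Let $X$ consist of the vertices within distance $2$ of $B\cup U$. Then $\E|X|\le2\Delta^2(|B|+\E|U|)\le|F|\Delta^{3-t/25}$. If $v\notin X$, then every vertex of $N[v]$ is good, and it lies in $N[I]$ if and only if it lies in $N[I^*]$. So the degree bound proved for $I^*$ applies to $v$.
\end{proof}

\begin{proof}[Proof for matchings]
Mark each edge between good vertices independently with probability $p$. A good vertex with exactly one marked edge to an earlier neighbor \emph{proposes} along that edge. It proposes to any given earlier neighbor with probability at least $p(1-p\Delta^{0.61})\ge p/2$. Different vertices propose independently, since they look at disjoint sets of edges. Every vertex that receives proposals accepts an arbitrary one.

Each vertex has at most one accepted edge to an earlier vertex and at most one to a later vertex. So the accepted edges form disjoint paths $v_0,v_1,\dots,v_k$, written from the earliest vertex to the latest. On every such path with $k\le t$, we match $v_0v_1$, $v_2v_3$, and so on. The slow mode passes a counter along the path and back. The fast mode tests each listed walk for being one of these paths, using $O(t)$ processors per walk. On a treated path only $v_k$ can stay unmatched, and $v_k$ received no proposal.

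Let $X$ consist of $N[B]$ and all vertices that lie on a simple path of $t$ marked edges. By Lemma~\ref{lem:few},
\[
\E|X|\le2\Delta|B|+(t+1)|F|\Delta^{0.51t}p^t\le|F|\Delta^{3-t/25}.
\]
Let $v\notin X$ have degree greater than $\Delta^{3/4}$. All of $N[v]$ is good, so $v$ has at least $\Delta^{3/4}/2$ later neighbors. It receives a proposal with probability at least $1-\exp(-\Delta^{0.05}/4)$. Since $v\notin X$, its path has fewer than $t$ edges. Thus $v$ is matched w.h.p.
\end{proof}

\subsection{Algorithm in detail}\label{sec:detail}

We first check that the classes can be processed concurrently.

\begin{observation}\label{obs:sep}
No edge joins two different graphs $F_i$. The graph $F_i$ has maximum degree at most $\Delta_i$. At most $2\Delta_in_i$ vertices have $h_1(v)=i$, so $|F_i|\le2\Delta_in_i$. If $v$ has class $i\ge1$ and $h_3(v)=i$, then $N[v]$ is contained in $F_i$.
\end{observation}

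\begin{proof}
If $u\in F_i$ and $v\in F_j$ are adjacent, then $j=h_1(v)\le h_2(u)=i$, and symmetrically $i\le j$. A vertex with $h_1(v)=i$ has class at most $i$ and lies in the closed neighborhood of a vertex of class $i$. This gives the degree and size bounds. For the last claim, every $u\in N[v]$ satisfies $i\le h_1(u)\le h_2(u)\le h_3(v)=i$.
\end{proof}

Hence the sets computed in the different $F_i$ together form an independent set (or a matching) of $G$.

\begin{lemma}\label{lem:step}
Let $n_i'$ be the value of $n_i$ after a call to $\textsc{Reduce}(t)$. Conditioned on the state before the call, for every $i\in[L]$,
\[
\E[n_i']\le n_i\Delta_i^{5-t/25}+\sum_{j>i}n_j\Delta_j^4 .
\]
\end{lemma}

\begin{proof}
A vertex $v$ counted by $n_i'$ had class at least $i$ before the call. Suppose first that $h_3(v)=j>i$. Then $v$ is reached from a vertex of class $j$ by a path of length at most $3$ whose vertices all have degree at most $\Delta_j$. There are at most $n_j\Delta_j^4$ such vertices $v$.

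Otherwise $v$ had class $i$ and $h_3(v)=i$, so $N[v]$ lies in $F_i$. Let $X_i$ be the exceptional set of Lemma~\ref{lem:reduce} for $F_i$. If $v\notin X_i$, its new estimated degree is at most $\kappa\Delta_i^{3/4}\le\Delta_i^{4/5}=\Delta_{i-1}$, so it is not counted. Finally, $\E|X_i|\le2\Delta_in_i\cdot\Delta_i^{3-t/25}\le n_i\Delta_i^{5-t/25}$.
\end{proof}

\begin{property}\label{prop:inv}
Whenever Algorithm~\ref{alg:main} tests its while-condition, the following hold.
\begin{enumerate}
\item \textbf{(Few high-degree vertices)} $\E[n_i]\le n\Delta_i^{-3t}$ for every $i\in[L]$.
\item \textbf{(Collected walks)} The list $W_t$ of the current graph is stored.
\end{enumerate}
\end{property}

\begin{lemma}\label{lem:inv}
Algorithm~\ref{alg:main} can be implemented in $O(\log\log n)$ time so that Property~\ref{prop:inv} holds.
\end{lemma}

\begin{proof}
If $t\ge1000$ and $\E[n_j]\le n\Delta_j^{-3t}$ for all $j>i$, then
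\begin{equation}\label{eq:higher}
\sum_{j>i}\E[n_j]\Delta_j^4\le2n\Delta_{i+1}^{4-3t}=2n\Delta_i^{5-3.75t}\le n\Delta_i^{-3.5t}.
\end{equation}

We claim that after $k$ slow calls, $\E[n_i]\le n\Delta_i^{-3000}$ for all $i>L-k$. The numbers $n_i$ never increase, so by induction it suffices to consider $i=L-k+1$. For this $i$, Lemma~\ref{lem:step} with $t=10^5$ and \eqref{eq:higher} with $t=1000$ give
\[
\E[n_i']\le n\Delta_i^{5-4000}+n\Delta_i^{-3500}\le n\Delta_i^{-3000}.
\]
Thus Item~1 holds with $t=1000$ after the $L$ slow calls, each of which takes constant time. A constant number of joins with the edge list of $G[R]$ then builds $W_{1000}$.

Now consider an iteration of the while-loop. By Lemma~\ref{lem:step} and~\eqref{eq:higher},
\[
\E[n_i']\le n\Delta_i^{5-3.04t}+n\Delta_i^{-3.5t}\le n\Delta_i^{-3.03t}\le n\Delta_i^{-3t'}.
\]
The procedure $\textsc{Expand}$ first discards every walk with a vertex outside the new set $R$. Since $R$ only shrinks, this leaves $W_t$ for the new graph. Every walk with length in $(t,t']$ splits uniquely into a walk of length $t$ and a walk with length in $[1,t'-t]$. One join on the common endpoint lists all of these. So an iteration takes constant time. There are $O(\log\log n)$ iterations, because $t$ grows geometrically.
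\end{proof}

\subsection{Processor requirement}\label{sec:proc}

Let $\Phi_t=\sum_{i\in[L]}n_i\Delta_i^{3t}$.

\begin{lemma}\label{lem:size}
For $1000\le t=O(\log n)$, the list $W_t$ contains at most $\Phi_t$ walks, and $\sum_i|F_i|\Delta_i^{2t}\le\Phi_t$.
\end{lemma}

\begin{proof}
Consider a walk in $G[R]$, and let $i\ge1$ be the largest value of $h_1$ on it. All its vertices have degree at most $\Delta_i$. One of them is among the at most $2\Delta_in_i$ vertices with $h_1=i$. Choose the length of the walk, this vertex and its position, and then extend the walk in both directions. This gives at most $(t+1)^2\cdot2\Delta_in_i\cdot\Delta_i^t\le n_i\Delta_i^{3t}$ walks. The second claim follows from $|F_i|\le2\Delta_in_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
By Lemmas~\ref{lem:reduce} and~\ref{lem:size}, building $W_t$ and running $\textsc{Reduce}(t)$ in fast mode need $\tO(m+n+\Phi_t)$ processors. Give a run enough processors for $\Phi_t\le n\log n$, and stop it if it asks for more. By Property~\ref{prop:inv}, $\E[\Phi_t]\le Ln$. By Markov's inequality and a union bound over the iterations, the run is stopped with probability $o(1)$. At the end we have $t\ge\log n$, so $\E[n_1]\le n\Delta_1^{-3\log n}=o(1)$.

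Thus a run ends with $n_1=0$ with probability at least $1/2$, and we can test this in constant time. We execute $O(\log n)$ independent runs in parallel and keep a successful one.
\end{proof}

\subsection{Solving the low-degree instance}\label{sec:finish}

It remains to find an MIS of a graph $H$ of maximum degree at most $\Gamma=2D$, where $H$ is the remaining graph or its line graph. We use the shattering method~\cite{BEPS16,Gha16} with the beeping process of~\cite{SJX13,Gha17}, which needs no counting.

Each node $v$ of $H$ keeps a probability $p(v)$, initially $1/2$. In a round, it beeps with probability $p(v)$. It joins the MIS if it beeps and no neighbor does, and it is then deleted with its neighbors. If a neighbor of $v$ beeped, $p(v)$ is halved. Otherwise $p(v)$ becomes $\min\{2p(v),1/2\}$. A round takes $O(1)$ time with $O(m+n)$ processors. The line graph need not be built: each beeping edge writes its name at both endpoints, and raises a collision flag wherever it reads back another name.

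The next lemma is Ghaffari's local guarantee~\cite{Gha16,Gha17}. We prove it in the joint form that we need, using his case distinction.

\begin{lemma}\label{lem:beep}
There is a constant $\gamma<1$ such that any set $U$ of nodes at pairwise distance at least $5$ in $H$ entirely survives $T$ rounds with probability at most $(100\,\Gamma\gamma^T)^{|U|}$.
\end{lemma}

\begin{proof}
Let $d(v)$ be the sum of $p(u)$ over the surviving neighbors $u$ of $v$, and let $\psi(v)=(d(v)+0.01)/\sqrt{p(v)}$. Always $\psi(v)\ge0.01$, and initially $\psi(v)\le\Gamma$.

Fix the state at the start of a round. Let $p'$, $d'$ and $\psi'$ be the values after the update but before the deletions. The deletions can only lower $\psi'$. Let $Y(v)=\psi'(v)/\psi(v)$ if $v$ survives the round, and $Y(v)=0$ otherwise. Then $Y(v)\le4$, and $Y(v)$ is determined by the beeps of this round within distance $2$ of $v$. Call $u$ \emph{light} if $d(u)\le10$. There are three cases.

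\begin{enumerate}
\item The light neighbors contribute at least $0.001$ to $d(v)$. Reveal their coins one by one until one of them beeps, which happens with probability at least $1-e^{-0.001}$. The neighbors of that node are then all silent with probability at least $4^{-10}$. So $v$ is deleted with probability at least an absolute constant $c\in(0,0.45)$.
\item $p(v)=1/2$ and $d(v)\le0.1$. Then $v$ joins the MIS with probability at least $0.45$.
\item Neither of the above holds. A node $u$ that is not light hears a beep with probability at least $1-e^{-10}$, so $\E[p'(u)]\le0.51p(u)$. Hence $\E[d'(v)]\le0.51d(v)+0.002$. Put
\[
a=\E\,\frac{d'(v)+0.01}{d(v)+0.01},\qquad b=\E\sqrt{p(v)/p'(v)} .
\]
If $d(v)>0.1$, then $a\le0.58$ and $b\le\sqrt2$. If $d(v)\le0.1$, then $p(v)\le1/4$, and $p(v)$ doubles with probability at least $0.9$. In that case $a\le1.2$ and $b\le0.78$. Either way $ab\le0.94$, and Cauchy--Schwarz gives $\E\sqrt{Y(v)}\le\sqrt{0.94}$.
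\end{enumerate}

Choose a constant $\sigma\in(0,1/2]$ with $(1-c)4^\sigma<1$, and let $\gamma=\max\{(1-c)4^\sigma,0.94^\sigma\}$. Then $\E[Y(v)^\sigma]\le\gamma$ in all cases, by Jensen's inequality in the third. Given the state, the variables $Y(v)$ for $v\in U$ are independent. Consider $\prod_{v\in U}\psi(v)^\sigma$, taken to be zero once a node of $U$ is deleted. Its expectation shrinks by a factor of $\gamma^{|U|}$ in every round. Markov's inequality now gives the claim.
\end{proof}

Choose $T=O(\log D)$ with $100\,\Gamma\gamma^T\le\Gamma^{-6}$, and run $T$ rounds. Let $s=\lceil\log n\rceil$, and suppose that a surviving component has at least $\Gamma^5s$ nodes. In it we can greedily pick $s$ nodes, each at distance exactly $5$ in $H$ from the set picked before. There are at most $n^2(4\Gamma^5)^s$ sets of this form, and each survives with probability at most $\Gamma^{-6s}$. So w.h.p.\ every surviving component has fewer than $\Gamma^5s\le\Gamma^6/2$ nodes.

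We label the components of the remaining graph with the algorithm of Shiloach and Vishkin~\cite{SV82}. It uses a linear number of processors and time logarithmic in the largest component size, which is $O(\log D)$ here. We then start $O(\log n)$ independent copies of the beeping process and run each for $T$ rounds. By Lemma~\ref{lem:beep} for single nodes, a copy finishes a given component with probability at least $1/2$. Each component adopts the result of one copy that finished it.

Together with Theorem~\ref{thm:reduction}, this solves both problems w.h.p.\ in $O(\log\alpha+\log\log n)$ time with $\tO(m+n)$ processors.

\subsection{Linear work}\label{sec:work}

To remove the polylogarithmic overhead, we first shrink the graph with a few rounds of the classical algorithms.

\begin{lemma}\label{lem:shrink}
For either problem, one can remove an independent set (or a matching) so that a constant fraction of the edges disappears in expectation. This takes $O(1)$ time, and work linear in the lengths of the vertex and edge lists.
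\end{lemma}

\begin{proof}
For MIS we use Luby's rule~\cite{Lub86,MRSZ11}. Each vertex draws a random priority, each edge marks its endpoint of lower priority, and the unmarked vertices join. Ties are broken by identifier.

For matching we adapt the algorithm of Israeli and Itai~\cite{II86}. A vertex $v$ of degree $d$ must select each of its edges with probability $\Omega(1/d)$, without knowing $d$. For this purpose each edge at $v$ draws a level $g\ge1$ with probability $2^{-g}$, capped at $2\log n$, and marks a fresh cell $(v,g)$. The edge then writes its name at $v$ if the cell $(v,g+1)$ is unmarked. Different endpoints use independent levels.

Let $d\ge16$ and $k=\lfloor\log d\rfloor-2$. A given edge has level $k+1$ with probability at least $2/d$. All other edges have level at most $k$ with probability at least $4^{-8}$. Conditioned on this, one of the levels $1,\dots,k$ is empty with probability at most $\sum_{j\le k}\exp(-3\cdot2^{k-j})<1/2$. So with probability $\Omega(1/d)$ the given edge is the only writer. For $d<16$ it suffices that the given edge has level $2$ and all others have level $1$.

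Now each vertex flips a fair coin to become a sender or a receiver. A sender proposes along its selected edge, and a receiver accepts an arbitrary proposal. Suppose that at least a third of the neighbors of $u$ have degree at most $\deg(u)$. Then $u$ is matched with constant probability. At least half of all edges have such an endpoint~\cite{II86,ABI86}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:shrink} for $J=\Theta(\log\log n)$ rounds, where $J$ is a power of two. After each round, drop the isolated vertices, adding them to the output in the case of MIS. After $j$ rounds, the expected number of remaining vertices and edges is $O(\beta^jm)$ for a constant $\beta<1$.

After rounds $1,2,4,\dots,J$ we compact both lists. A list of length $\ell$ can be compacted to within a constant factor of its number of records in $O(\log^*\ell)$ time and $O(\ell)$ work, with high probability in $\ell$~\cite{BH95}. We never shrink a list below $\sqrt n$ cells, so all compactions succeed w.h.p. The time so far is $O(J+\log J\cdot\log^*n)=O(\log\log n)$. The expected work is
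\[
O\Big(m+n+\sum_{k\le\log J}2^k\big(\beta^{2^k}m+\sqrt n\big)\Big)=O(m+n).
\]

Rename the vertices by their positions in the list, and let $\ell$ be the final length of the two lists. Run Sections~\ref{sec:structure}--\ref{sec:finish} on the remaining graph. We keep the original $n$ in all thresholds, logarithmic factors and failure probabilities. The linear factors $n$ and $m$ in the size and processor bounds become $\ell$. So the remaining work is $\ell\polylog n$. Since $\E[\ell]=O(\beta^Jm+\sqrt n)$, its expectation is $O(m+n)$ when the constant in $J$ is large enough.
\end{proof}

\begin{remark}\label{rem:alpha}
For $\alpha\le n^{1/3}$, both problems need $\Omega(\log\alpha/\log\log n)$ time with $\poly(n)$ processors. This follows from the usual kind of reduction from counting (cf.~\cite{GPS88}). Given $\alpha$ bits, form a clique on the positions of the ones. A maximal matching misses one of these positions exactly when their number is odd. For MIS, use the line graph. Both graphs have arboricity at most $\alpha$. Their edge arrays can be written in constant time, by replacing each absent edge with an isolated one. The parity of $\alpha$ bits needs the stated time~\cite{BH89}, also with randomization~\cite{AB84}.
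\end{remark}

\section{Coloring with $\alpha\polylog n$ colors in $O(\log\log n)$ time}

This section proves Theorem~\ref{thm:color}. We first outline the algorithm and then analyze its steps.

\paragraph{High-Level Overview.}
Every vertex has a \emph{label}, which will become a prefix of its color. We keep only the edges whose endpoints have equal labels. Inequality~\eqref{eq:score} says that few neighbors of a good vertex have a score close to its own. It also says that adjacent good vertices have scores within a factor of $\Delta^{0.61}$. So we can cut the range of scores into geometric intervals and reuse five symbols cyclically. Appending this symbol to the label lowers the degree polynomially. In each iteration, a vertex either moves to a smaller degree bound or belongs to a much smaller set. Both outcomes pay for longer walks. After $O(\log\log n)$ iterations all degrees are polylogarithmic, and the number of labels has grown by a factor of only $\polylog n$.

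\subsection{Details + Analysis}

\subsubsection{Reducing the arboricity}

As in~\cite{BCG20,GG26}, we start with a random partition. Give every vertex a uniformly random initial label in $[\alpha]$. Fix an orientation of outdegree at most $\alpha$. By a Chernoff bound, w.h.p.\ every vertex keeps only $O(\log n)$ outgoing edges. We may therefore use Lemma~\ref{lem:order} with $O(\log n)$ in place of $\alpha$. Define $D$, $\Delta_i$ and $L$ accordingly, so that $D=\polylog n$.

Every vertex will have an \emph{index} in $\{0,\dots,L\}$, determined by its label. Let $G_i$ be the graph of kept edges on the vertices of index $i$. We maintain that $G_i$ has maximum degree at most $\Delta_i$.

\subsubsection{Making room for the walks}

Initially all vertices have index $L$. For $i=L,\dots,1$, apply the slow mode of Lemma~\ref{lem:order} to $G_i$ with $t=1000$. A good vertex appends the number of its layer to its label and gets index $i-1$. This respects the degree bound, since $\Delta_i^{0.6}\le\Delta_{i-1}$. All other vertices append $0$ and keep their index.

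These steps take $O(L)$ time, and afterwards $|G_i|\le n\Delta_i^{-500}$ for all $i\in[L]$. Hence the invariant
\begin{equation}\label{eq:color}
\sum_{i\in[L]}|G_i|\,\Delta_i^{2t}\le n
\end{equation}
holds with $t=200$. While it holds, the graphs $G_1,\dots,G_L$ have at most $n$ walks of length at most $t$ in total. We list these walks for $t=200$ with a constant number of joins.

\subsubsection{Splitting by scores}

An iteration applies the fast mode of Lemma~\ref{lem:order} to all $G_i$ with $i\ge1$ concurrently. A good vertex $v$ of $G_i$ computes
\[
y(v)=\left\lfloor\frac{\log x(v)}{0.18\log\Delta_i}\right\rfloor,
\]
appends $y(v)\bmod5$ to its label, and gets index $i-1$. All other vertices append a sixth symbol and keep their index. We then replace $t$ by $t'=\lfloor1.01t\rfloor$.

\begin{lemma}
An iteration preserves the degree bounds and invariant~\eqref{eq:color}.
\end{lemma}

\begin{proof}
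Let $u$ and $v$ be adjacent good vertices of $G_i$. Applying~\eqref{eq:score} to both shows that their scores differ by a factor of at most $\Delta_i^{0.61}$. Since $0.61/0.18<4$, we get $|y(u)-y(v)|\le4$. So if the edge $uv$ is kept, then $y(u)=y(v)$, and hence $x(u)\ge x(v)\Delta_i^{-0.18}$. By~\eqref{eq:score}, the vertex $v$ keeps at most $\Delta_i^{0.79}\le\Delta_{i-1}$ edges. The degrees of the other vertices do not increase.

The good and the bad vertices of $G_i$ together contribute at most
\[
|G_i|\Delta_{i-1}^{2t'}+|G_i|\Delta_i^{-0.08t}\Delta_i^{2t'}\le|G_i|\big(\Delta_i^{1.616t}+\Delta_i^{1.94t}\big)\le|G_i|\Delta_i^{2t}
\]
to the new sum in~\eqref{eq:color}.
\end{proof}

To update the list, we discard the walks that use a deleted edge or a vertex of index $0$, and perform one join as in $\textsc{Expand}$. So an iteration takes $O(1)$ time and $\tO(m+n)$ processors. After $O(\log\log n)$ iterations we have $t\ge\log n$. Then $\Delta_i^{2t}>n$, so~\eqref{eq:color} forces every vertex to have index $0$.

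\subsubsection{Choosing the colors}

The kept edges now form a graph of maximum degree at most $D$. In each of $O(\log n)$ parallel trials, every vertex draws a value from $[2D]$. Its value differs from those of all its neighbors in this graph with probability at least $1/2$. So w.h.p.\ every vertex has a successful trial. Its color consists of its label, the number of one such trial, and its value in that trial. This coloring is proper, and the number of colors is at most
\[
\alpha\cdot1001^{L}\cdot6^{O(\log\log n)}\cdot O(D\log n)=\alpha\polylog n .
\]
This proves Theorem~\ref{thm:color}.

\paragraph{Remark about low-outdegree orientations.}
Many algorithms for sparse graphs start from an orientation of small outdegree~\cite{BE10,GLMPU23,GG26}. Ours never compute one. Counting walks bounds the outdegree only by a power of the current maximum degree, and we change the graph before counting again. In MPC, outdegree $O(\alpha\log\log n)$ can be reached in $\poly(\log\log n)$ rounds~\cite{GG26}. We leave open whether a CRCW PRAM with polynomially many processors can reach even outdegree $\alpha\polylog n$ in $\poly(\log\log n)$ time, and whether it can color planar graphs with a constant number of colors in that time.

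\end{document}
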